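# On the near-optimality of betting under arbitrarily many convex tail constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shekhar and Ramdas (2023) bounded the width of any confidence interval (CI) for a mean from below by an inverse information projection. Their bound holds for every class of distributions on the real line, and they nearly matched it for bounded observations. We determine how closely it can be matched, under i.i.d. sampling, when the model is described by arbitrarily many convex constraints.

**(i)** We construct a betting confidence sequence (CS) for every class that is closed under mean-preserving contractions, such as the sub-Gaussian, sub-exponential and moment classes, and for higher-order analogs such as bounded kurtosis. At each distribution, its width is with high probability at most an inverse projection at level $O(\log(n/\alpha)/n)$, whatever the number of constraints. The projection uses KL divergence if the class is convex, and a Hellinger-type divergence otherwise.

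**(ii)** In this generality, no method can replace the $\log n$ by $o(\log n)$.

**(iii)** For classes given by convex constraints that do not depend on the mean, and for $\alpha\le1/4$, the worst-case ratio of the attainable width to the lower bound has exact order $\sqrt{1+\log n/\log(1/\alpha)}$.

## 1 Introduction

Let $X_1,X_2,\ldots$ be i.i.d. from a distribution $P$ with mean $\mu$, known to lie in a class $\mathcal P_0$. A level-$(1-\alpha)$ CI is a set $C_n$, computed from $n$ observations, that contains $\mu$ with probability at least $1-\alpha$ under each $P\in\mathcal P_0$. A CS gives this guarantee for all $n$ at once. The width $|C_n|$ is the diameter of $C_n$.

A CI cannot exclude the mean of a distribution that is hard to tell apart from $P$. The natural benchmark for its width is therefore
$$
\omega_0(P,b)=\operatorname{diam}\{\mu_Q:\ Q\in\mathcal P_0,\ \mathrm{KL}(P,Q)<b\},\qquad b\approx \frac{\log(1/\alpha)}{n},
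$$
where $\mu_Q$ is the mean of $Q$. Shekhar and Ramdas (2023, Proposition 4.3) proved a lower bound of this form for an arbitrary class. For distributions on $[0,1]$, they showed that the betting sets of Waudby-Smith and Ramdas (2024) attain it, up to a constant factor and a term of order $\log n/n$ added to $b$. They asked whether this gap can be closed.

The bounded case is now well understood. Ming et al. (2026a) removed the logarithm. Ming et al. (2026b) and Martinez-Taboada and Ramdas (2026) showed that the Gaussian limiting width is attainable.

Less is known for other classes. Deep et al. (2025) attain $\omega_0$ as $\alpha\to0$ for exponential families, bounded support and a single moment bound. Agrawal et al. (2026) and Degenne and Serré (2026) treat general hypotheses, also asymptotically. The standard finite-sample tool is a regret bound for a mixture over the dual variables (Agrawal et al., 2021; Orabona and Jun, 2024). It costs $\log n$ *for each constraint*.

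That tool gives nothing for the most common assumptions in statistics. Sub-Gaussianity, for instance, is a continuum of constraints. The usual intervals under such assumptions (see Howard et al., 2021) are not known to track the benchmark at each $P$. Nor is it clear that any interval can. The benchmark compares $P$ with one alternative at a time, while an interval must find out from the data which constraints matter.

**Overview of results.** We work with *tail classes*, which are described by any family of convex constraints, possibly depending on the mean. Higher-order tail classes also allow dependence on the variance and further moments.

Our first result, Theorem 3.3, gives a betting CS for every tail class. For a convex tail class of order $r$ and any $\varepsilon\in(0,1/2]$, it yields with probability $1-\delta$
$$
|C_n|\le \frac1{(1-\varepsilon)^{4}}\;\omega_0\!\left(P,\ \frac{\log(1/\alpha)+C\varepsilon^{-3}\big(r\log(2n)+\log(1/\delta)\big)}{n}\right).
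$$
The constant $C$ is absolute, and the bound holds for all $n$ and all $P\in\mathcal P_0$. Thus infinitely many convex constraints together cost a single logarithm. For nonconvex classes, including the centered sub-Gaussian class, the bound holds with a power divergence in place of KL. Such a change is unavoidable in general (Section 5.2).

Our second result, Theorem 4.1, shows that the logarithm is necessary. There are convex tail classes in which no CI attains a constant multiple of the benchmark at level $o(\log n)/n$. The logarithm comes from the analysis for bounded observations, but it is a real statistical cost for tail classes as a whole.

Our third result, Theorem 4.3, measures this cost as a factor in the width. For classes given by a fixed family of convex constraints, the worst-case factor is of order $\sqrt{1+\log n/\log(1/\alpha)}$, uniformly in $n\ge1$ and $\alpha\le1/4$. The upper bound uses a second, fixed-sample construction.

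**Outline of the paper.** Section 2 introduces tail classes and two lemmas about their payoffs. Section 3 analyzes the betting CS, and Section 4 determines the cost of not knowing $P$. Section 5 gives a concentration inequality for the empirical information projection and lists open questions. All proofs are in the appendices.

## 2 Preliminaries

We write $Qf=\int f\,dQ$ and $a=\log(1/\alpha)$. The letters $c,C$ denote positive absolute constants. A claim that an event has probability at least $p$ means that it contains a measurable event of that probability.

### 2.1 Tail classes and their payoffs

Fix an integer $r\ge1$. A function $f:\mathbb R\to\mathbb R$ is *$2r$-convex* if it has a convex derivative of order $2r-2$. For $r=1$ this is ordinary convexity.

**Definition 2.1 (Tail class).** A *constraint set* of order $r$ is a nonempty set of distributions
$$
\mathcal H=\{Q:\ Q|x|^{2r-1}<\infty,\ \ Qx^j=m_j\ \text{for }1\le j\le 2r-1,\ \ Qf\le0\ \text{for all }f\in\mathcal F\},
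$$
where $\mathcal F$ is any family of $2r$-convex functions. Its mean is $m(\mathcal H)=m_1$. A *tail class* of order $r$ is the union $\mathcal P_0$ of any collection $\mathfrak H$ of such sets.

The family $\mathcal F$ may differ from one constraint set to another. Tail classes of order 1 include:

- bounded support, and bounds on absolute moments of order at least one or on Orlicz norms, centered or not;
- sub-Gaussian, sub-exponential and sub-gamma laws, through $f_\lambda(x)=e^{\lambda(x-m_1)}-e^{\psi(\lambda)}$;
- Bernstein's moment conditions, and bounds $Q(x-t)_+\le G(t)$ for all $t$.

In fact, the tail classes of order 1 are exactly the classes of integrable laws that are closed downward in the convex order. Every constraint set is closed in this sense. Conversely, the laws below a given $Q$ form a constraint set.

Order 2 covers assumptions stated relative to an unknown variance $\sigma^2$. Examples are bounded kurtosis, $\mathbb E|X-\mu|^3\le K\sigma^3$, and sub-Gaussianity with variance proxy $K\sigma^2$.

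**Definition 2.2 (Payoffs).** The set $\mathcal E(\mathcal H)$ consists of the everywhere nonnegative functions
$$
E(x)=1+\sum_{j=1}^{2r-1}\lambda_j(x^j-m_j)+\sum_{i=1}^k c_if_i(x),\qquad \lambda_j\in\mathbb R,\ c_i\ge0,\ f_i\in\mathcal F,\ k\ge0 .
$$

This set is convex and contains $1$, and $QE\le1$ for all $Q\in\mathcal H$. For observations in $[0,1]$ it reduces to the usual bets $1+\lambda(x-m)$. Payoffs of this form are studied by Clerico (2024) and Larsson et al. (2025b).

### 2.2 Inverse information projections

Let $dQ/dP$ be the density of the part of $Q$ that is absolutely continuous with respect to $P$. For $\varepsilon\in(0,1/2]$ put
$$
d_\varepsilon(P,Q)=\frac{1-P[(dQ/dP)^\varepsilon]}{\varepsilon},\qquad d_0(P,Q)=\mathrm{KL}(P,Q).
$$
As $\varepsilon\downarrow0$, $d_\varepsilon$ increases to $d_0$. The divergence $d_{1/2}=\int(\sqrt{dP}-\sqrt{dQ})^2$ is the squared Hellinger distance. We write $d_\varepsilon(P,\mathcal H)$ for the infimum over $Q\in\mathcal H$.

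**Definition 2.3.** For $P\in\mathcal P_0$ and $b>0$, let
$$\omega_\varepsilon(P,b)=\operatorname{diam}\{\mu_Q:\ Q\in\mathcal P_0,\ d_\varepsilon(P,Q)<b\}.$$

Thus $\omega_0$ is the distance between the upper and lower inverse information projections of Shekhar and Ramdas. These quantities are local moduli of continuity, in the tradition of Donoho and Liu (1991) and Cai and Low (2004).

**Lemma 2.4.** *For every class, $\omega_0\le\omega_\varepsilon\le\omega_{1/2}$. If $\mathcal P_0$ is convex, then for $\varepsilon\in[0,1/2]$ and $t\in(0,1]$,*
$$
\omega_\varepsilon(P,tb)\ge t\,\omega_\varepsilon(P,b)\qquad\text{and}\qquad \omega_\varepsilon(P,b)\le\frac{\omega_0(P,b)}{1-\varepsilon}.
$$

### 2.3 Good payoffs exist and can be learned

The first lemma says that a bettor who knows $P$ can collect the full projection. It needs no compactness assumption or constraint qualification.

**Lemma 2.5.** *For every constraint set $\mathcal H$, distribution $P$ and $\varepsilon\in(0,1/2]$,*
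$$
\sup_{E\in\mathcal E(\mathcal H)}P[1-E^{-\varepsilon}]\ \ge\ \varepsilon\, d_\varepsilon(P,\mathcal H).
$$

Related dualities appear in Honda and Takemura (2010), Larsson et al. (2025a), and Shekhar and Agrawal (2026). Our proof uses the classical quadrature argument for moment problems (Karlin and Studden, 1966).

Say that a function has *$k$ pieces* if its domain can be partitioned into at most $k$ intervals on each of which it is monotone. Every payoff is $2r$-convex, so it has $2r$ pieces (Lemma A.4), however large $\mathcal F$ is. The second lemma says that such functions behave like a family of dimension $k\log n$.

**Lemma 2.6.** *Let $\widehat P$ be the empirical law of $N$ i.i.d. draws from any $P$. Put $B=4k\log(2N)+2k+2\log(2/\delta)$. With probability at least $1-\delta$, every $g:\mathbb R\to[-1,1]$ with $k$ pieces and every $\lambda\in(0,1]$ satisfy*
$$
|\widehat Pg-Pg|\le\lambda Pg^2+\frac{B}{\lambda N}.\tag{1}
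$$

The proof uses exponential spacings and the convex minorant of a random walk. This idea comes from the analysis of the monotone likelihood ratio by Groeneboom and Pyke (1983).

## 3 Non-asymptotic analysis of the betting CS

### 3.1 Lower bound on any CI width

We first record the two-point bound in a form that covers random widths. It is a routine variant of the bound of Shekhar and Ramdas.

**Proposition 3.1.** *Let $\alpha\le1/4$, and let $C_n$ be a level-$(1-\alpha)$ CI for any class $\mathcal P_0$. Suppose that $|C_n|\le w$ with probability at least $1-\alpha$ under some $P\in\mathcal P_0$. Then*
$$w\ge\tfrac12\,\omega_{1/2}\big(P,\ c\min\{1,a/n\}\big).$$
*If $\mathcal P_0$ is convex, then also $w\ge c\,\omega_0(P,a/n)$.*

The proposition applies even to a CI that was designed for the particular $P$.

### 3.2 Width achieved by the betting CS

For $\eta\in(0,1/2]$, define a utility and a shrinkage map by
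$$
u_\eta(y)=1-y^{-\eta},\qquad \tau_\eta(y)=\eta+(1-\eta)y .
$$
If $E$ is a payoff, so is $\tau_\eta E$. It keeps a fraction $\eta$ of the wealth in cash.

**Definition 3.2 (Betting CS).** Fix $\mathcal H\in\mathfrak H$. For integers $2\le i\le j$, put $\eta=1/i$ and choose $\widehat E_{ij}\in\mathcal E(\mathcal H)$ that maximizes
$$
\sum_{t=1}^j u_\eta\big(\tau_\eta E(X_t)\big)
$$
to within $1$. With empty products equal to $1$, set
$$
W_n(\mathcal H)=\sum_{2\le i\le j}\frac{1}{j(j-1)^2}\prod_{t=j+1}^n\big(\tau_{1/i}\tau_{1/i}\widehat E_{ij}\big)(X_t),
$$
$$
C_n=\{m(\mathcal H):\ \mathcal H\in\mathfrak H,\ W_n(\mathcal H)<1/\alpha\}.
$$

Account $(i,j)$ watches $j$ observations, fits a payoff, shrinks it once more, and then plays it forever. The weights sum to one. This is a mixture of data splits, in the spirit of Wasserman et al. (2020). To make $\widehat E_{ij}$ measurable, take the first suitable element of a countable subset of $\mathcal E(\mathcal H)$ that is dense under locally uniform convergence.

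**Theorem 3.3.** *Let $\mathcal P_0$ be a tail class of order $r$, and let $\alpha\in(0,1)$.*

*(a) The sets $C_n$ form a level-$(1-\alpha)$ CS. Coverage also holds for dependent observations whose conditional laws all lie in one $\mathcal H\in\mathfrak H$.*

*(b) Let the observations be i.i.d. from $P\in\mathcal P_0$, and fix $n\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\varepsilon\in(0,1/2]$,*
$$
|C_n|\le\omega_\varepsilon\!\left(P,\frac{b_\varepsilon(n,\delta)}{(1-\varepsilon)^3}\right),\qquad
b_\varepsilon(n,\delta)=\frac{a+C\varepsilon^{-3}\big(r\log(2n)+\log(1/\delta)\big)}{n}.
$$

*(c) If $\mathcal P_0$ is convex, then on the same event $|C_n|\le(1-\varepsilon)^{-4}\,\omega_0\big(P,b_\varepsilon(n,\delta)\big)$.*

*Proof outline.* Consider the account with $i\approx1/\varepsilon$ and $j\approx\varepsilon n$. Lemma 2.5 supplies a payoff that grows at rate $d_\varepsilon(P,\mathcal H)$. Lemma 2.6 compares it with the fitted payoff, at the cost of variance terms. Each shrinkage produces a positive quadratic term that cancels them, as in the offset analysis of Liang et al. (2015). The event in Lemma 2.6 does not depend on $\mathcal H$, so all distant constraint sets are rejected together. The details are in Appendix C.2. ∎

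We draw three consequences. The second concerns the *effective width* $w_e(n)$ of Shekhar and Ramdas. This is the infimum of those $w>0$ for which $T_w=\inf\{t:|C_t|\le w\}$ has mean at most $n$.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3(b), the following hold.*

*(a) Let $\alpha\le1/4$ and $n\ge a$. Suppose that some level-$(1-\alpha)$ CI based on $n$ observations has width at most $w$ with $P$-probability at least $1-\alpha$. Then the betting CS has $|C_N|\le2w$ with probability at least $1-\alpha$ whenever*
$$N\ge Cn\big(1+r\log(2N)/a\big).$$

*(b) For $n\ge2$ and $\varepsilon\in(0,1/2]$, we have $w_e(n+1)\le\omega_\varepsilon\big(P,(1-\varepsilon)^{-3}b_\varepsilon(n,n^{-2})\big)$.*

*(c) Let $\mathcal P_0$ be convex, and let $n\to\infty$ with $a/n\to b\in(0,\infty)$. Then $|C_n|\to\omega_0(P,b)$ in probability, and no valid CI has a smaller limit.*

**Remark 3.5.** Part (a) needs no convexity. For example, a single sub-Gaussian CS competes at every $P$ with every valid sub-Gaussian CI. It loses a factor of 2 in width and at most a logarithmic factor in sample size. Part (c) extends the nonparametric limits of Deep et al. (2025) to all convex tail classes.

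## 4 The cost of not knowing the distribution

### 4.1 Lower bound: the logarithm is necessary

For a family $\mathcal F$ of convex functions, let
$$
\mathcal P(\mathcal F)=\{Q:\ Q|x|<\infty,\ Qf\le0\text{ for all }f\in\mathcal F\}.
$$
This is a convex tail class of order 1. Its constraint sets are the nonempty slices $\mathcal H_m=\{Q\in\mathcal P(\mathcal F):\mu_Q=m\}$.

**Theorem 4.1.** *For every large $n$ there is a class $\mathcal P(\mathcal F_n)$ of distributions on $[0,1]$, not all with the same mean, that has the following property. For every $\alpha$ and every level-$(1-\alpha)$ CI, possibly randomized, there is a $P$ in the class under which, with probability at least $1-2\alpha-o(1)$,*
$$
|C_n|\ \ge\ c\,\sqrt{\frac{\log n}{x}}\ \ \omega_{1/2}(P,x/n)\qquad\text{for all }x>0 .
$$
*The term $o(1)$ depends only on $n$.*

*Proof outline.* We place independent signs on about $\log n$ scales of the tail and choose polynomially many sign vectors at random. Each chosen vector $v$ gets a convex constraint that is tight at the corresponding law $P_v$. Near $P_v$, this constraint leaves almost no room for hidden mass that would move the mean. Typical sign vectors have slack in every constraint, so they can hide such mass. A soft-covering argument (Wyner, 1975) shows that the data cannot distinguish the chosen vectors from typical ones. See Appendix D.1. ∎

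**Remark 4.2.** Take $x=o(\log n)$. For fixed small $\alpha$ and $\delta$, the term $\log(2n)$ in Theorem 3.3 then cannot be replaced by $o(\log n)$, even if the width may be multiplied by any constant.

The class depends on $n$. Placing the classes on disjoint subintervals of $[0,1]$ gives a single nonconvex tail class that works for all large $n$ and all $x\le2n$.

### 4.2 The optimal ratio

Let $R(n,\alpha)$ be the infimum of the numbers $R$ with the following property. For every family $\mathcal F$ of convex functions, there is a level-$(1-\alpha)$ CI for $\mathcal P(\mathcal F)$ such that
$$
\mathbb P_P\big(|C_n|\le R\,\omega_0(P,a/n)\big)\ge1-\alpha\qquad\text{for all }P\in\mathcal P(\mathcal F).
$$
Put
$$\kappa=\sqrt{1+\frac{\log n}{\log(1/\alpha)}}.$$
Theorem 3.3 and Lemma 2.4 give $R(n,\alpha)\le C\kappa^2$. The true order is smaller.

**Theorem 4.3.** *For all $n\ge1$ and $\alpha\le1/4$, we have $c\,\kappa\le R(n,\alpha)\le C\kappa$.*

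The upper bound is attained by judging payoffs in hindsight with a more risk-averse utility. Let
$$
\varphi(y)=h-\kappa h^2/2,\qquad\text{where } h=\min\{y-1,\,1/\kappa\}.
$$
With $C_1$ the absolute constant of Lemma D.2, define
$$
C_n^\star=\Big\{m:\ \mathcal H_m\neq\emptyset,\ \ \sup_{E\in\mathcal E(\mathcal H_m)}\sum_{i=1}^n\varphi(E(X_i))\le C_1\kappa a\Big\}.\tag{2}
$$

*Proof outline.* Risk aversion $\kappa$ reduces the gain from overfitting from $\log n$ to $(\log n)/\kappa$, with one exception. A payoff can drop to zero inside a long gap between observations. The longest gap has probability about $(\log n)/n$, so this would again gain $\log n$.

Convexity rules the exception out. Convex functions that are close to $1$ on most of the distribution can dip only inside three short, nonrandom windows of quantiles. Searching these windows costs $\log\log n$. For the width, moving $m$ a factor $\kappa$ further from $\mu$ adds enough riskless profit to a good payoff to cross the threshold. See Appendix D.2. ∎

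## 5 Discussion, extensions, and open questions

### 5.1 Concentration of the empirical information projection

Let $\widehat P_n$ be the empirical law of $X_1,\ldots,X_n$, and put
$$\mathrm{KL}_{\inf}(\widehat P_n,m)=\inf\{\mathrm{KL}(\widehat P_n,Q):\ Q\in\mathcal P_0,\ \mu_Q=m\}.$$
General bandit analyses take concentration of such statistics as an assumption (Panda and Agrawal, 2026). Our tools give an upper-tail bound with explicit constants.

**Proposition 5.1.** *Let $\mathcal P_0$ be a tail class of order 1, and let the observations be i.i.d. from $P\in\mathcal P_0$. For each $n$, with probability at least $1-\alpha$,*
$$
\sqrt{n\,\mathrm{KL}_{\inf}(\widehat P_n,\mu)}\ \le\ \sqrt{\log\frac{n+1}{\alpha}}+\sqrt{2\log n+3}.
$$

Replacing $\alpha$ by $\alpha/(n(n+1))$ makes the bound uniform in time.

### 5.2 Why nonconvex classes need a power divergence

Consider the tail class $\{Q:|X-\mu_Q|\le1\text{ a.s.}\}$. Let $P$ put mass $\gamma$ on each of $\pm1$ and mass $1/2-\gamma$ on each of $\pm1/2$.

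Any $Q$ in the class with $\mathrm{KL}(P,Q)<\infty$ charges both $-1$ and $1$, so it has mean zero. Hence $\omega_0(P,b)=0$ for all $b$. On the other hand, for any $b>0$ and small enough $\gamma$, laws on $\{\pm1/2\}$ show that $\omega_{1/2}(P,b)>0$. By Proposition 3.1, no multiple of the KL benchmark is attainable in this class.

### 5.3 Limitations and open questions

The constants in Theorems 3.3 and 4.3 are large, and we have not optimized them. Both constructions involve concave maximization over the payoffs, and we make no claim about computation for a general $\mathcal F$.

The interval (2) is proved valid only for i.i.d. observations and a fixed $n$. Theorem 4.3 does not cover constraints that depend on the mean.

Theorem 4.1 is a worst case over classes. We do not know the exact cost for the sub-Gaussian class itself, or whether the factor $r$ in Theorem 3.3 is needed.

## 6 Conclusion

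Inverse information projections describe the attainable width of confidence sets for a mean in every tail class, up to a logarithm that does not depend on the number of constraints. A betting CS achieves this, and the logarithm cannot be removed in general. Under a fixed family of convex constraints and at a fixed level $\alpha\le1/4$, its worst-case effect on the width is a factor of order $\sqrt{\log n}$.

## A Additional background

**Fact A.1** (Sparre Andersen, Spitzer, Goldie; see Abramson and Pitman, 2011). Consider a walk of $l$ i.i.d. steps with a continuous law. Let $\{(n_b,G_b)\}$ be the unordered collection of lengths and increments of the faces of its greatest convex minorant. The $n_b$ are distributed as the cycle lengths of a uniform permutation of $l$ items. Given the lengths, the $G_b$ are distributed as independent sums of $n_b$ steps. The number $K$ of cycles satisfies $\mathbb E\theta^K=\prod_{i=1}^l(1+(\theta-1)/i)$.

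**Fact A.2** (Fan, 1953). Let $\mathcal E$ be a convex set, and let $\mathcal Z$ be a compact convex subset of a Hausdorff topological vector space. Let $\Phi:\mathcal E\times\mathcal Z\to\mathbb R$ be convex in its first argument, and concave and upper semicontinuous in its second. Then $\inf_{\mathcal E}\max_{\mathcal Z}\Phi=\max_{\mathcal Z}\inf_{\mathcal E}\Phi$.

**Fact A.3** (Gauss quadrature; Schmüdgen, 2017, Chapter 9). Let $M$ be a linear functional on the polynomials of degree at most $2r-1$. Suppose that $M(p^2)>0$ for every nonzero $p$ of degree at most $r-1$. Then $M$ is integration against a positive measure with $r$ atoms.

**Lemma A.4.** *A $2r$-convex function $f$ has $2r$ pieces. For any $r$ distinct points, some polynomial $\ell\le f$ of degree at most $2r-1$ agrees with $f$ at these points.*

*Proof.* A convex function has two pieces. If a continuous derivative $g'$ has $l$ pieces, it changes sign at most $l$ times, so $g$ has $l+1$ pieces. Induction gives the first claim.

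For the second claim, take a supporting line if $r=1$. If $r\ge2$, let $\ell$ match $f$ and $f'$ at the points $y_1,\ldots,y_r$. For smooth $f$, the Hermite remainder at $x$ is $f^{(2r)}(z)\prod_i(x-y_i)^2/(2r)!$ for some $z$, which is nonnegative. Mollification gives the general case. ∎

In particular, $Qf$ is well defined in Definition 2.1.

## B Proofs for Section 2

### B.1 Proof of Lemma 2.4

The first claim holds because $d_\varepsilon$ decreases in $\varepsilon$. Now let $\mathcal P_0$ be convex, and put $Q_t=(1-t)P+tQ$. Convexity of $d_\varepsilon(P,\cdot)$ gives $d_\varepsilon(P,Q_t)\le t\,d_\varepsilon(P,Q)$. This proves the scaling inequality.

For the last claim, let $\varepsilon>0$, $t=1-\varepsilon/2$ and $A=t^2/(1-\varepsilon)\ge1$. For $x\ge0$,
$$
-\log(1-t+tx)+t(x-1)\le A\Big[\frac{1-x^\varepsilon}{\varepsilon}+x-1\Big].
$$
Indeed, both sides and their first derivatives vanish at $x=1$. Their second derivatives are $t^2(1-t+tx)^{-2}$ and $t^2x^{-2t}$, and $1-t+tx\ge x^t$.

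Set $x=dQ/dP$ and integrate. Since $P[dQ/dP]\le1$ and $A\ge t$, we get $\mathrm{KL}(P,Q_t)\le A\,d_\varepsilon(P,Q)$. Hence $\mathrm{KL}(P,Q_{t/A})\le d_\varepsilon(P,Q)$. Finally, $t/A\ge1-\varepsilon$. ∎

### B.2 Proof of Lemma 2.5

Write $\mathcal E=\mathcal E(\mathcal H)$.

**Step 1: Completing a measure.** Let $\nu$ be a compactly supported measure with $\nu E\le1$ for all $E\in\mathcal E$. We show that for each $t\in(0,1)$, some $Q\in\mathcal H$ satisfies $Q\ge t\nu$.

Fix $Q_0\in\mathcal H$, and put $M(p)=Q_0p$ for polynomials of degree at most $2r-1$. Suppose that $g=f+p\ge0$ with $f\in\mathcal F\cup\{0\}$. Then $M(p)\ge Q_0g\ge0$, and $(g+s)/(M(p)+s)\in\mathcal E$ for every $s>0$. Letting $s\downarrow0$ gives
$$
\nu(f+p)\le M(p)\qquad\text{whenever }f+p\ge0.\tag{3}
$$

Suppose first that $Q_0$ has fewer than $r$ support points. Apply (3) to the square of the monic polynomial whose roots are these points, and then to the squares of their Lagrange polynomials. This gives $\nu\le Q_0$, so we may take $Q=Q_0$.

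Otherwise, (3) gives $(M-t\nu)(p^2)\ge(1-t)M(p^2)>0$ for every nonzero $p$ of degree at most $r-1$. By Fact A.3, $M-t\nu$ is represented by a measure $\zeta$ with $r$ atoms. Then $Q=t\nu+\zeta$ is a probability measure with the required moments. For $f\in\mathcal F$, take the polynomial $\ell\le f$ of Lemma A.4 at the atoms of $\zeta$. By (3),
$$
Qf=t\nu(f-\ell)+M(\ell)\le\nu(f-\ell)+M(\ell)\le0 .
$$
Thus $Q\in\mathcal H$.

**Step 2: Minimax.** Put $\rho=\sup_{Q\in\mathcal H}P[(dQ/dP)^\varepsilon]$. We must show that $\inf_{\mathcal E}PE^{-\varepsilon}\le\rho$. For $y>0$ and $z\ge0$, the AM–GM inequality gives
$$
(1+\varepsilon)z^{\varepsilon/(1+\varepsilon)}-\varepsilon zy\le y^{-\varepsilon},\tag{4}
$$
with equality at $z=y^{-1-\varepsilon}$.

Fix $s,L>0$. Let $\mathcal Z$ be the set of functions $0\le z\le s^{-1-\varepsilon}$ that vanish outside $[-L,L]$. It is convex and weakly compact in $L^2(P)$. Define
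$$
\Phi(E,z)=P\big[(1+\varepsilon)z^{\varepsilon/(1+\varepsilon)}-\varepsilon z(E+s)\big].
$$
This function is finite and affine in $E$. It is concave and norm continuous in $z$, hence weakly upper semicontinuous. By (4) and Fact A.2, there is a $z\in\mathcal Z$ with
$$
0\le\inf_{\mathcal E}P\big[(E+s)^{-\varepsilon}\mathbf 1_{[-L,L]}\big]\le(1+\varepsilon)Pz^{\varepsilon/(1+\varepsilon)}-\varepsilon\Lambda,\qquad \Lambda=\sup_{\mathcal E}P[zE].
$$
In particular, $\Lambda<\infty$.

If $\Lambda=0$, then $z=0$ and the right side is zero. Otherwise Step 1 applies to $d\nu=(z/\Lambda)\,dP$ and gives $P(z/\Lambda)^\varepsilon\le\rho$. Using (4) with $y=\Lambda/z$ where $z>0$, the right side is at most $P(z/\Lambda)^\varepsilon$. So it is at most $\rho$ in both cases.

Letting $L\to\infty$ gives $\inf_{\mathcal E}P(E+s)^{-\varepsilon}\le\rho$. Since $(E+s)/(1+s)\in\mathcal E$, letting $s\downarrow0$ finishes the proof. ∎

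### B.3 Proof of Lemma 2.6

**Step 1: One monotone block.** For i.i.d. standard exponentials $\xi_1,\ldots,\xi_l$, put
$$
M_l=\sup_{y_1\ge\cdots\ge y_l>0}\ \sum_{i=1}^l\big[\log y_i-(y_i-1)\xi_i\big],\qquad M_0=0 .
$$
We claim that for $t\in(0,1)$ and $\theta=1/(1-t)$,
$$
\mathbb E e^{tM_l}\le\prod_{i=1}^l\Big(1+\frac{\theta-1}{i}\Big).\tag{5}
$$

Take a face of the convex minorant of the walk with steps $\xi_i$. Let it have length $k$ and slope $x$. The partial sums of $\xi_i-x$ along the face are nonnegative and end at zero. Summation by parts gives $\sum y_i(\xi_i-x)\ge0$ over the face. The face therefore contributes at most
$$
\sum(\log y_i-y_ix+x)\le kI(x),\qquad I(x)=x-1-\log x .
$$

For $G\sim\mathrm{Gamma}(k,1)$, direct integration gives
$$
\mathbb Ee^{tkI(G/k)}=\theta\,\frac{\Psi(k(1-t))}{\Psi(k)},\qquad \Psi(x)=\Gamma(x+1)e^xx^{-x}.
$$
The function $\Psi$ increases, because $(\log\Gamma)'(x+1)>\log x$. So this expectation is at most $\theta$, and Fact A.1 gives (5). For $t=1/2$ the bound in (5) equals $l+1$.

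**Step 2: Spacings.** Write $X_i=F^{-1}(U_i)$, where $F^{-1}$ is the quantile function of $P$ and the $U_i$ are uniform. The $N+1$ spacings of the $U_i$ can be represented as $\xi_0/S,\ldots,\xi_N/S$, with i.i.d. exponentials $\xi_i$ of sum $S$.

Let $g$ be as in the lemma. The density $y(u)=e^{g(F^{-1}(u))}/Pe^g$ on $(0,1)$ has $k$ pieces. Put $y_i=y(U_{(i)})\le e^2$. The pieces divide the order statistics into at most $k$ consecutive blocks.

In an increasing block, assign to each point except the last the spacing on its right. In a decreasing block, assign to each point except the first the spacing on its left. Let $\sigma(i)$ be the index of the spacing assigned to $i$. These spacings are distinct, and $y\ge y_i$ on spacing $\sigma(i)$. Hence $\sum y_i\xi_{\sigma(i)}\le S$. At most $k$ points have no spacing, so
$$
\sum_{i=1}^N\log y_i\le2k+\sum_{i\text{ assigned}}\big[\log y_i-(y_i-1)\xi_{\sigma(i)}\big]+\sum_{j\text{ unused}}\xi_j.\tag{6}
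$$

Fix the blocks and their directions. The last two sums are at most a variable $Z$ that does not depend on $g$. It is a sum of independent terms: at most $k$ copies of variables $M_l$ with $l<N$, and at most $k+1$ exponentials. By (5), $\mathbb Ee^{Z/2}\le2^{k+1}N^k$.

There are at most $(2N)^k$ choices of blocks and directions. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$
N\widehat Pg\le N\log Pe^g+B\qquad\text{for all such }g.
$$
Apply this to $\pm\lambda g$, and use $e^x\le1+x+x^2$ for $|x|\le1$. This gives (1). ∎

## C Details of the analysis of the betting CS

### C.1 Proof of Proposition 3.1

Let $Q\in\mathcal P_0$ satisfy $|\mu_Q-\mu|>w$. The event $\{\mu_Q\notin C_n\}$ has probability at most $\alpha$ under $Q$ and at least $1-2\alpha$ under $P$. Data processing for the Hellinger affinity gives
$$
\big(1-d_{1/2}(P,Q)/2\big)^n\le\sqrt{\alpha(1-2\alpha)}+\sqrt{2\alpha(1-\alpha)} .
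$$
On $(0,1/4]$, the right side is continuous, less than $1$, and at most $3\sqrt\alpha$. It is therefore at most $\alpha^c$ for some $c\in(0,1)$. Thus
$$d_{1/2}(P,Q)\ge2(1-e^{-ca/n})\ge c\min\{1,a/n\},$$
which proves the first claim.

The second claim follows from Lemma 2.4. When $a>n$, use also that $\omega_{1/2}(P,3)$ is the diameter of the set of all means in the class. ∎

### C.2 Proof of Theorem 3.3

If the conditional laws lie in $\mathcal H$, then $W_n(\mathcal H)$ is a nonnegative supermartingale that starts at $1$. Ville's inequality gives (a). Part (c) follows from (b) and Lemma 2.4. We now prove (b).

**Step 1: The gain from shrinkage.** Write $u=u_\eta$ and $\tau=\tau_\eta$. For $y\ge0$,
$$
u(\tau y)\ge(1-\eta)u(y)+\frac{\eta}{12}\min\{u(y)^2,1\},\qquad |u(\tau y)|\le\min\{|u(y)|,1\}.\tag{7}
$$
The second bound holds because $\tau y$ lies between $y$ and $1$, $\tau y\ge\eta$, and $\eta^{-\eta}<2$.

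The first bound is trivial at $y=0$. For $y>0$, put $z=y^{-\eta}$. Since $\tau y\ge y^{1-\eta}$,
$$
u(\tau y)-(1-\eta)u(y)\ge1-z^{1-\eta}-(1-\eta)(1-z).
$$
The right side is convex in $z$, and it vanishes at $z=1$ together with its derivative. Its second derivative $\eta(1-\eta)z^{-1-\eta}$ is at least $\eta/6$ on $(0,2]$. This proves (7).

**Step 2: A common event.** For each $j<n$, apply Lemma 2.6 to $X_1,\ldots,X_j$ and to $X_{j+1},\ldots,X_n$, with $k=2r$ and error probability $\delta/(2n)$. With probability at least $1-\delta$, (1) holds for all these samples with a common $B$, where
$$1\le B\le C\big(r\log(2n)+\log(1/\delta)\big).$$
We work on this event. By Lemma A.4, it covers $u(\tau E)$ for every payoff $E$ of every constraint set.

**Step 3: Growth of one account.** Fix $\mathcal H$ and $\varepsilon$. Put $i=\lceil1/\varepsilon\rceil$, $\eta=1/i$ and $\lambda=\eta/24$. Suppose first that $n\ge i^2$, and take $j=\lfloor n/i\rfloor$. Then $j\ge i$ and $\eta n/2\le j\le\eta n\le n-j$.

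Let $\widehat P$ be the empirical law of the first $j$ observations, and $\widehat P'$ that of the remaining $n-j$. Put $A=\sup_EPu(E)$. Lemma 2.5 gives $A\ge\eta\,d_\eta(P,\mathcal H)$. By (1) and (7), every payoff satisfies
$$
\widehat Pu(\tau E)\ge Pu(\tau E)-\lambda Pu(\tau E)^2-\frac B{\lambda j}\ge(1-\eta)Pu(E)-\frac{B}{\lambda j}.
$$

Let $g=u(\tau\widehat E_{ij})$ and $g'=u(\tau\tau\widehat E_{ij})$. The choice of $\widehat E_{ij}$ and (1) give
$$
Pg+\lambda Pg^2\ge\widehat Pg-\frac{B}{\lambda j}\ge(1-\eta)A-\frac{3B}{\lambda j}.
$$
By (7), $g'\ge(1-\eta)g+2\lambda g^2$ and $|g'|\le|g|$. Using (1) on the second sample,
$$
\widehat P'g'\ge(1-\eta)Pg+\lambda Pg^2-\frac{B}{\lambda(n-j)}\ge(1-\eta)^2A-\frac{4B}{\lambda j}.
$$
Since $\log y\ge u(y)/\eta$, the logarithm of the product in account $(i,j)$ is at least
$$(1-\eta)^3n\,d_\eta(P,\mathcal H)-192B/\eta^3.$$

**Step 4: Inversion.** The account has weight at least $n^{-3}$, and $2\varepsilon/3\le\eta\le\varepsilon$. Therefore
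$$
\log W_n(\mathcal H)\ge(1-\varepsilon)^3n\,d_\varepsilon(P,\mathcal H)-C\varepsilon^{-3}\big(r\log(2n)+\log(1/\delta)\big).\tag{8}
$$
If $n<i^2$, then $n\,d_\varepsilon(P,\mathcal H)\le n/\varepsilon\le3\varepsilon^{-3}$. The accounts that have not started betting give $W_n(\mathcal H)\ge1/n$, so (8) holds in this case too.

Now suppose that $W_n(\mathcal H)<1/\alpha$. By (8), some $Q\in\mathcal H$ has $d_\varepsilon(P,Q)<(1-\varepsilon)^{-3}b_\varepsilon(n,\delta)$. Its mean is $m(\mathcal H)$, which proves (b). ∎

### C.3 Proof of Corollary 3.4

For (a), take $\varepsilon=1/2$ and $\delta=\alpha$. The condition on $N$ ensures that $8b_{1/2}(N,\alpha)\le ca/n$. Now apply Proposition 3.1.

For (b), let $w$ be the stated bound. The sequence $b_\varepsilon(t,t^{-2})$ decreases for $t\ge2$, so $\mathbb P(T_w>t)\le t^{-2}$ for all $t\ge n$. Hence $\mathbb ET_w\le n+\sum_{t\ge n}t^{-2}\le n+1$.

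For the upper bound in (c), take $\delta=1/n$ in Theorem 3.3(c), use the scaling in Lemma 2.4, and let $\varepsilon\downarrow0$. For the lower bound, let $Q\in\mathcal P_0$ satisfy $\mathrm{KL}(P,Q)<b'<b$. Every valid CI has
$$
\mathbb P_P(\mu_Q\notin C_n)\le\alpha e^{nb'}+\mathbb P_P\Big(\sum_{i\le n}\log\frac{dP}{dQ}(X_i)>nb'\Big)\to0 .
$$
Apply this to two laws whose means nearly realize $\omega_0(P,b)$. ∎

## D Details of Section 4

### D.1 Proof of Theorem 4.1

We work on $[-n^2,D]$, where $D=\lfloor\log_{16}n\rfloor$. An affine map then carries the construction to $[0,1]$.

**Step 1: Laws and constraints.** For $u\in\{-1,1\}^D\cup\{0\}$, let
$$
P_u(\{j\})=16^{-j}+\frac{u_j4^{-j}}{50\sqrt n},\qquad j=1,\ldots,D,
$$
and put the remaining mass at $0$. Since $4^D\le\sqrt n$, these masses lie within $2\%$ of $16^{-j}$. Direct calculation gives
$$
\chi^2(P_u,P_0)\le\frac{D+1}{2500\,n},\qquad|\mu_{P_u}-\mu_{P_0}|\le0.01 .
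$$

For a sign vector $v$, let $h_v$ vanish on $(-\infty,0]$ and satisfy
$$
h_v(j)=\frac{50\sqrt n}{D}(3+v_j)4^j,\qquad j=1,\ldots,D .
$$
Interpolate and extend it linearly. It is convex because $h_v(j+1)\ge2h_v(j)$ for $0\le j<D$. Moreover, $P_vh_v^2\le Cn/D$, and
$$
S(v,u):=P_vh_v-P_uh_v=\frac1D\sum_{j=1}^D(3+v_j)(v_j-u_j).
$$
For independent uniform sign vectors $u$ and $v$, the summands lie in $[-4,8]$ and have mean $1$. Hoeffding's inequality gives $\mathbb P(S(v,u)<1/2)\le e^{-D/288}$.

**Step 2: A random list.** Draw a list $V$ of $N=\lceil e^{D/1000}\rceil$ independent uniform sign vectors. Call a sign vector $u$ *good* if $S(v,u)\ge1/2$ for all $v\in V$. Then:

- With probability at least $1-N^2e^{-D/288}$, we have $S(v,v')\ge0$ for all $v,v'\in V$.
- The expected fraction of sign vectors that are not good is at most $Ne^{-D/288}$.
- Let $M_V$ be the average of $P_v^{\otimes n}$ over $V$, and $\overline M$ the average over all sign vectors. A variance bound in $L^2(P_0^{\otimes n})$ gives $\mathbb E\,\mathrm{TV}(M_V,\overline M)\le(e^{(D+1)/2500}/N)^{1/2}$.

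All three error terms tend to zero. Fix a list for which the first property holds and the other two quantities are $o(1)$. Let the class consist of the laws $Q$ on $[-n^2,D]$ with
$$
Q\big[(-x)_++h_v\big]\le P_vh_v\qquad\text{for all }v\in V.\tag{9}
$$
These constraints, and the support constraint, are given by convex functions. The class contains $P_v$ for every $v\in V$.

**Step 3: The benchmark is small.** Let $v\in V$, and let $Q$ in the class satisfy $d_{1/2}(P_v,Q)<b$. Write $p_j$ and $q_j$ for the masses of $P_v$ and $Q$ at $j$. Use (9), $h_v\ge0$, the inequality $p-q\le2\sqrt p(\sqrt p-\sqrt q)$, and Cauchy–Schwarz:
$$
Q(-x)_+\le\sum_{j=1}^Dh_v(j)(p_j-q_j)\le2\sqrt{b\,P_vh_v^2}\le C\sqrt{nb/D}.
$$
Also $|Qx_+-P_vx_+|\le D\sqrt b\le\sqrt{nb/D}$. Therefore
$$
\omega_{1/2}(P_v,x/n)\le C\sqrt{x/\log n}\qquad\text{for all }x>0.\tag{10}
$$

**Step 4: Every CI is wide.** For a good $u$, form $Q_u$ from $P_u$ by moving mass $1/(2n^2)$ from $0$ to $-n^2$. Then $Q_u$ satisfies (9), and its mean is at most $\mu_{P_0}-0.49$. Also $\mathrm{TV}(Q_u^{\otimes n},P_u^{\otimes n})\le1/n$.

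Consider the event that $C_n$ contains a point at or below $\mu_{P_0}-0.49$. It has probability at least $1-\alpha$ under each such $Q_u$. It therefore has probability at least $1-\alpha-o(1)$ under $\overline M$, under $M_V$, and under some $P_v$ with $v\in V$.

Under this $P_v$, the CI also covers $\mu_{P_v}\ge\mu_{P_0}-0.01$ with probability at least $1-\alpha$. So $|C_n|\ge0.48$ with probability at least $1-2\alpha-o(1)$. Combining this with (10) proves the theorem. ∎

### D.2 Proof of Theorem 4.3

Proposition 3.1 gives $R(n,\alpha)\ge c$. For large $n$ we have $1-2\alpha-o(1)>\alpha$, so Theorem 4.1 gives $R(n,\alpha)\ge c\sqrt{\log n/a}$. Together these prove the lower bound. For the upper bound we analyze (2).

**Step 1: Where convex functions can dip.** Fix $P$ and $\theta,\gamma>0$. Call a convex function $g$ *flat* if $P(|g|>\theta)\le\gamma$. Call $u\in(0,1)$ a *dip point* if $g(F^{-1}(u))<-3\theta$ for some flat $g$.

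**Lemma D.1.** *The dip points lie in a union $J$ of three intervals, each of length at most $2\gamma$.*

*Proof.* It suffices to show that two dip points $u<u'$ in $(2\gamma,1-2\gamma)$ satisfy $u'-u\le2\gamma$. Suppose not, and let $g$ and $g'$ be the corresponding flat functions.

Each of the intervals $(0,u)$, $(u,u')$ and $(u',1)$ has length greater than $2\gamma$. So each contains a point at whose quantile both $|g|$ and $|g'|$ are at most $\theta$. Call these quantiles $x_1,x_2,x_3$, and put $y=F^{-1}(u)$ and $y'=F^{-1}(u')$. The values of $g$ and $g'$ force the strict order $x_1<y<x_2<y'<x_3$.

Convexity of $g$ gives
$$
\frac{2\theta}{x_2-y}<\frac{g(x_2)-g(y)}{x_2-y}\le\frac{g(x_3)-g(x_2)}{x_3-x_2}\le\frac{2\theta}{x_3-x_2}.
$$
Hence $x_3-x_2<x_2-x_1$. The mirror argument for $g'$ gives the opposite inequality, a contradiction. ∎

**Step 2: Coverage.** Every payoff of $\mathcal H_\mu$ is convex and nonnegative, with $PE\le1$. The next lemma therefore shows that $C_n^\star$ has level $1-\alpha$.

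**Lemma D.2.** *There is an absolute constant $C_1$ such that, for every $P$ and $\alpha\le1/4$, the following holds with probability at least $1-\alpha$. Every convex $E\ge0$ with $PE\le1$ satisfies $\sum_i\varphi(E(X_i))\le C_1\kappa a$.*

*Proof.* Write $\Sigma g=\sum_ig(X_i)$ and $t=1/\kappa$. Apply Lemma 2.6 with $k=4$ and $\delta=\alpha/2$, so that $B\le C\kappa^2a$.

Let $|g|\le1$ have two pieces. Then $g^2$ has four. Use (1) for $g^2$ with $\lambda=1/2$, and then for $g$ with $\lambda=1/8$. This gives
$$
nPg^2\le2\Sigma g^2+4B,\qquad\Sigma g-nPg\le\tfrac14\Sigma g^2+9B.\tag{11}
$$

Take $J$ from Lemma D.1 with $\theta=t/3$ and $\gamma=684B/(nt^2)$. Put $\ell=8\log(12n\gamma/\alpha)$, and divide $(0,1)$ into cells of length $\ell/n$. At most $6n\gamma$ full cells lie in $J$. Write $X_i=F^{-1}(U_i)$ as before. By a Chernoff bound, each full cell contains fewer than $\ell/2$ of the $U_i$ with probability at most $e^{-\ell/8}$. So, with probability at least $1-\alpha/2$,
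$$
n|I|\le2\,\#\{i:U_i\in I\}+2\ell\qquad\text{for all intervals }I\subset J.\tag{12}
$$

Assume (11) and (12). Given $E$, put $h=\min\{E-1,t\}$. Then $|h|\le1$, $Ph\le0$ and $\varphi(E)=h-h^2/(2t)$.

If $nPh^2>76B$, then (11) gives $\Sigma h^2\ge36B$. Hence $\Sigma\varphi(E)\le-\frac14\Sigma h^2+9B\le0$.

Otherwise $E-1$ is flat, by Markov's inequality. Write $h=h_0-h_1$, where $h_0=\max\{h,-t\}$ and $h_1=(-h-t)_+$. Applying (11) to $h_0/t$ gives
$$
\Sigma h_0-nPh_0\le\frac{\Sigma h^2}{4t}+9tB .
$$
For $s>0$, the set $\{u:h_1(F^{-1}(u))>s\}$ is an interval of dip points. Integrating (12) over $s\in(0,1)$ gives $nPh_1\le2\Sigma h_1+2\ell$. Since $h_1\le h^2/(4t)$,
$$
nPh_1-\Sigma h_1\le\frac{\Sigma h^2}{4t}+2\ell .
$$
Adding the last two displays gives $\Sigma\varphi(E)\le9tB+2\ell$. Finally, $tB\le C\kappa a$ and $\ell\le8\log(C\kappa^4a/\alpha)\le C\kappa a$. ∎

**Step 3: Reductions for the width.** Put $\omega=\omega_{1/2}(P,a/n)$. By Lemma 2.4, $\omega\le2\omega_0(P,a/n)$, so it suffices to show $|C_n^\star|\le C\kappa\omega$ with probability at least $1-\alpha$. If $\omega=0$, convexity forces all laws in the class to have the same mean. We may therefore assume $0<\omega<\infty$.

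Set $C_2=2(C_1+43)$ and $\Delta=C_2\kappa a/n$. If $\kappa\Delta>1/2$, then $n<2C_2(a+\log n)$, so $n\le Ca$. By Lemma 2.4, the set of all means then has diameter at most $C\omega$, and we are done. So assume $\kappa\Delta\le1/2$.

**Step 4: A payoff with small variance.** Let $m_0$ be one of $\mu\pm2\omega$. If $\mathcal H_{m_0}$ is empty, so is every slice beyond it. Otherwise $d_{1/2}(P,\mathcal H_{m_0})\ge a/n$.

Take $u=u_{1/2}$ and $\tau=\tau_{1/2}$. Lemma 2.5 gives $E\in\mathcal E(\mathcal H_{m_0})$ with $Pu(E)\ge a/(4n)$. For $s\in[0,1]$ let $E_s=1+s(E-1)$. Concavity gives $Pu(E_s)\ge0$.

The function $s\mapsto Pu(\tau E_s)$ is continuous. It vanishes at $s=0$, and by (7) it is at least $a/(8n)$ at $s=1$. Choose $s$ where it equals $a/(8n)$. Put $E^\circ=\tau E_s$ and $g=u(E^\circ)$. By (7) and the concavity of $u$,
$$
|g|\le1,\qquad Pg=\frac a{8n},\qquad Pg^2\le\frac{3a}n,\qquad E^\circ\ge1+2g .
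$$
Thus $Pe^{-g}\le e^{3a/n}$ and $Pe^{g^2}\le e^{6a/n}$. With probability at least $1-2\alpha^2\ge1-\alpha/2$,
$$
\Sigma g\ge-5a\qquad\text{and}\qquad\Sigma g^2\le8a.\tag{13}
$$

**Step 5: Moving the candidate mean.** Write $E^\circ=1+\lambda(x-m_0)+\sum c_if_i$. Since $Pf_i\le0$,
$$\lambda(\mu-m_0)\ge PE^\circ-1\ge\frac a{4n}.$$
Let $m=\mu+K(m_0-\mu)$ with $K\ge1+4C_2\kappa$, and suppose that $\mathcal H_m$ is nonempty. Then
$$
E^{(m)}=1+\lambda(x-m)+\sum c_if_i=E^\circ+(K-1)\lambda(\mu-m_0)
$$
is a payoff of $\mathcal H_m$, and $E^{(m)}\ge1+2g+\Delta$.

The function $\varphi$ is nondecreasing, and $\varphi(1+z)\ge z-\kappa z^2/2$ for all $z$. On the event (13),
$$
\Sigma\varphi(E^{(m)})\ge2\Sigma g-4\kappa\Sigma g^2+n\Delta(1-\kappa\Delta)\ge(C_2/2-42)\kappa a>C_1\kappa a .
$$
So all these values of $m$ are excluded together. Treating both choices of $m_0$ gives $|C_n^\star|\le4(1+4C_2\kappa)\omega$ with probability at least $1-\alpha$. ∎

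## E Proof of Proposition 5.1

Take a constraint set $\mathcal H\subset\mathcal P_0$ that contains $P$. Put $V=\sup_{E\in\mathcal E(\mathcal H)}\widehat P_n\log E$.

**Step 1: Duality.** Since $(1-y^{-\varepsilon})/\varepsilon\le\log y$, Lemma 2.5 gives $d_\varepsilon(\widehat P_n,\mathcal H)\le V$ for all $\varepsilon\in(0,1/2]$.

Each $d_\varepsilon(\widehat P_n,Q)$ is a continuous function of the vector of masses that $Q$ gives to the sample points. The same is true of $\mathrm{KL}(\widehat P_n,Q)$, as a function with values in $[0,\infty]$. Consider the closure of the set of these vectors for $Q\in\mathcal H$. Its subsets $\{d_\varepsilon\le V\}$ are nonempty, compact and nested. A common point has $\mathrm{KL}\le V$, so $\mathrm{KL}_{\inf}(\widehat P_n,\mu)\le V$.

**Step 2: The tail of $V$.** For a payoff $E$, the function $E\circ F^{-1}$ first decreases and then increases, and its integral is at most $1$. Suppose that $l$ of the $U_i$ lie in the decreasing part. Assign to each of them the spacing on its left, and to each of the others the spacing on its right. As in (6),
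$$
nV\le\max_{0\le l\le n}Z_l,
$$
where $Z_l$ is a sum of independent copies of $M_l$, $M_{n-l}$ and one exponential.

Put $A=2\log n+3$. By (5), $\mathbb Ee^{(1-1/\theta)Z_l}\le e^{(\theta-1)A}$ for every $\theta>1$. For $x>A$, the choice $\theta=\sqrt{x/A}$ gives
$$
\mathbb P(Z_l\ge x)\le\exp\big(-(\sqrt x-\sqrt A)^2\big).
$$
A union bound over the $n+1$ values of $l$ completes the proof. ∎
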